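# The price of dropping time in the splittable pickup and delivery problem with reloads

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kerivin, Lacroix, Mahjoub and Quilliot formulated the splittable pickup and delivery problem with reloads on a space-time graph, and asked for a model without time indexation. We study this question when there is no completion time limit. With volumes written in binary the problem is PSPACE-hard, so no exact mixed-integer linear formulation can be built in polynomial time unless NP = PSPACE. We then determine what is lost by the natural compact model, which keeps integer vehicle flows, connectivity and capacities but ignores the order of the moves. For symmetric metric costs on $n$ nodes, the worst-case ratio between the true optimum and the optimum of this model is $\Theta(\sqrt{\log n})$. The upper bound comes from a result of independent interest. Every connected weighted graph has a random closed walk of expected length $O(\sqrt{\log n})$ times its total weight, in which every pair of vertices is joined by a time-respecting path of expected stretch $O(\sqrt{\log n})$. With asymmetric costs and one vehicle, the ratio can be $\Omega(\log n)$.

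**Keywords:** Transportation problem; reloads; network loading; multicommodity flow; time-respecting paths; computational complexity.

## 1 Introduction

A freight plan settles how often each link is travelled and in which order the moves take place. When goods change vehicles on the way, the order matters, because a load cannot leave a stop before it has arrived there. Recording this order is what makes the usual models large. In this paper, we measure how much it is worth.

The *Splittable Pickup and Delivery Problem with Reloads* (SPDPR) was introduced by Kerivin, Lacroix, Mahjoub and Quilliot (2008). A network consists of a depot and a set of stops. Identical capacitated vehicles start and end at the depot. Each demand has an origin, a destination and a volume. It may be divided, and each portion may be left at stops and collected later by any vehicle. The aim is to deliver everything at minimum total travel cost.

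These authors gave two formulations, both with a copy of the network for each time step. They observed that the SPDPR is a constrained version of the capacity installation problem of Bienstock et al. (1998), and they asked for a model which does not index time. The natural candidate chooses an integer number of traversals for each arc. These numbers must be balanced at every node, connect the demands to the depot, and support a multicommodity flow. We call this the *time-free formulation*.

A small example shows that it is only a relaxation. Take a cycle of unit edges on stops 1, 2, 3, 4, and join the depot to stop 1 by a unit edge. Each stop sends half a vehicle load to the opposite stop. One turn around the cycle gives enough capacity, so the time-free optimum is 6. But a vehicle which visits 1, 2, 3, 4, 1 cannot serve the demand from 4 to 2, and the opposite turn fails in the same way.

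We obtain two results for the problem without a completion time limit.

- With binary volumes, the SPDPR is PSPACE-hard, even for symmetric costs and one vehicle (Theorem 1). An exact compact model therefore does not exist unless NP = PSPACE.
- For symmetric costs satisfying the triangle inequalities, the worst-case ratio between the SPDPR optimum and the time-free optimum is $\Theta(\sqrt{\log n})$ (Theorem 2). This is our main result.

We now review the closest work. Kerivin, Lacroix and Mahjoub (2010) showed that it is NP-complete to order the arcs of an Eulerian digraph consistently with given demand paths. They also gave integer programs for a single-vehicle problem with unsplit demands (Kerivin et al., 2012). That problem is closely related to preemptive dial-a-ride. For the latter, the algorithm of Charikar and Raghavachari (1998), with the tree embeddings of Fakcharoenphol et al. (2004), finds a route within $O(\log n)$ of the tour and flow bounds. Both bounds are implied by the time-free formulation, so the ratio above is $O(\log n)$ for symmetric costs. We know of no better published upper bound, and of no unbounded lower bound. Gørtz (2006) used the link with network loading to prove hardness of approximation. Gørtz et al. (2015) route goods in successive rounds along a sparse spanner.

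Our upper bound is related to the hopsets of Ben-Levy and Parter (2020), who trade stretch against the number of hops by treating sparse and dense regions differently. Their construction bounds the number of edges, with a factor for the number of distance scales. We must bound the total length over all scales, counting every repeated traversal. For this we use a multiscale charging argument, in the spirit of the analyst's travelling salesman theorem (Schul, 2007) and of light spanners (Le and Solomon, 2023). Our lower bound uses short paths in Ramanujan graphs, as Sommer et al. (2009) did for distance oracles.

In the next section we prove PSPACE-hardness. Section 3 presents the time-free formulation and the main theorem. Section 4 gives the construction behind the upper bound, and Section 5 the lower bounds.

We end this section with notation. The network is a complete directed graph $G=(V,A)$ with $n$ nodes and depot $v_0$. The costs $c_a$ are positive and satisfy the triangle inequalities. Volumes are scaled so that the vehicle capacity is 1. Demand $p\in P$ has origin $s^p$, destination $t^p$ and rational volume $q^p$. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$.

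Since vehicles may wait and there is no time limit, travel times play no role. A solution is a sequence of moves in which the moves of each vehicle form a closed walk from the depot. Each portion of a demand follows a subsequence of the moves from its origin to its destination, and each move carries a volume of at most 1. The minimum cost is denoted by OPT.

## 2 Complexity of the SPDPR

The SPDPR was shown to be NP-hard by Kerivin et al. (2008). The following is stronger.

**Theorem 1** *With volumes written in binary, deciding whether* OPT *is at most a given number is PSPACE-hard, even with one vehicle and symmetric costs. Hence, unless* NP = PSPACE, *no polynomial-time algorithm builds a mixed-integer linear program whose optimal value is always* OPT.

**Proof:** The second statement follows from the first, because the threshold problem for mixed-integer linear programs is in NP.

We reduce from *Sliding Tokens*. We are given a graph and two nonempty independent sets $I$ and $J$ of equal size. We ask whether $I$ can be turned into $J$ by sliding one token at a time along an edge, keeping the set independent. This problem is PSPACE-complete (Hearn and Demaine, 2005; Bonsma and Cereceda, 2009).

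*Step 1: routines.* Consider Boolean variables, all initially 0. The operation $x{\uparrow}$ is legal when $x=0$ and sets $x$ to 1. The operation $x{\downarrow}$ is legal when $x=1$ and sets $x$ to 0. So $x{\uparrow}x{\downarrow}$ tests that $x=0$, and $x{\downarrow}x{\uparrow}$ tests that $x=1$. A *routine* is a word of operations with a multiplicity. A *legal order* runs each routine exactly as many times as its multiplicity, with all operations legal.

Take a variable for each vertex and a flag $f$. Let $M$ be the number of subsets of vertices. For each edge $uv$ and each of its two orientations, there is a *slide* of multiplicity $M$. It tests that all other neighbours of $u$ and $v$ are 0, and then performs $u{\downarrow}v{\uparrow}$. The remaining routines have multiplicity 1:

- *start* raises the variables of $I$;
- *accept* tests that the variables of $J$ are 1, and raises $f$;
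- *clear* tests that $f=1$, and lowers the variables of $I$;
- for each edge $e$, with a fixed end $u_e$, *open* tests that $f=1$ and raises $u_e$, while *close* tests that $f=1$ and lowers $u_e$;
- *finish* lowers $f$.

Counted with multiplicities, each variable is raised as often as it is lowered.

Before *accept*, only *start* and slides can be run, and *start* comes first. So a legal order yields a sliding sequence from $I$ to $J$. Conversely, take a shortest such sequence. Run *start*, the sequence, *accept*, the reversed sequence, and *clear*. The two slides of each edge $e$ have now been run the same number $m_e\le M$ of times. For each $e$ in turn, run *open*, then $M-m_e$ pairs of opposite slides, then *close*. End with *finish*. This order is legal.

*Step 2: gates.* In a digraph with arc multiplicities, a *gate* is a vertex with two entering arcs $a_1,a_2$ and two leaving arcs $b_1,b_2$, all of the same multiplicity $m\ge1$. A walk *respects* the gate if it always leaves by $b_j$ after entering by $a_j$, which we call a pass on lane $j$, and if its passes use lanes $1,2,1,2,\dots$ in this order.

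Give a gate to each variable that occurs, with lane 1 for $\uparrow$ and lane 2 for $\downarrow$. Give a private gate to each occurrence of an operation in a routine. The occurrence is represented by three consecutive passes: lane 1 of its private gate, the appropriate lane of its variable, and lane 2 of its private gate. Occurrences which share a lane merge at a vertex before it and separate at a vertex after it. Each routine chains its occurrences into a closed walk through a common root. The multiplicity $y_a$ of an arc is its total use by the routines.

When a walk leaves a shared lane, only one private gate admits a pass on lane 2, so the walk returns to the occurrence it came from. Legal orders therefore correspond to closed walks from the root which respect all gates and use each arc $a$ exactly $y_a$ times.

*Step 3: demands.* Replace every arc by a directed path of five arcs. The underlying undirected graph now has girth at least five, so its paths of one or two edges are unique shortest paths. Join a depot to the root by one edge. Let the costs be the undirected distances.

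Each arc $a$ not incident with a gate gets a demand of volume $y_a$ from its tail to its head. At a gate of multiplicity $m$, put $\varepsilon=1/(4m)$ and create demands between the ends of the following paths.

| path | $a_1b_1$ | $a_2b_2$ | $a_1b_2$ | $a_2b_1$ | $a_2$ | $b_1$ |
|---|---|---|---|---|---|---|
| volume | $m-m\varepsilon$ | $m-m\varepsilon$ | $m\varepsilon$ | $(m-1)\varepsilon$ | $\varepsilon$ | $\varepsilon$ |

The shortest paths of the demands put a load of exactly $y_a$ on every arc $a$. The budget is $2+\sum_a y_a$.

Take a solution within the budget and expand its moves into unit edges. The depot edge is used at least twice, and the total of volume times distance is at least $\sum_a y_a$. So the depot edge is used exactly twice, every other move is full, and all goods follow shortest paths. In particular each arc $a$ is used exactly $y_a$ times, and never backwards.

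Consider a gate. While the vehicle is away, let $w_j$ be the volume waiting there for $b_j$. Initially $w_1=\varepsilon$ and $w_2=0$. Each visit brings one unit and removes one unit, so $w_1+w_2\le\varepsilon$ throughout. After entering by $a_j$, the vehicle has at most $\varepsilon+m\varepsilon<1$ available for the other lane. It must therefore leave by $b_j$.

Suppose a pass on lane $j$ brings a volume $x$ which is not bound for $b_j$. The vehicle leaves full, so $w_j$ drops by $x$, and $x\le w_j\le\varepsilon$. The $m$ passes on this lane must bring $m\varepsilon$ of such goods in total. Hence every pass on lane $j$ finds $w_j=\varepsilon$ and leaves $w_j=0$. Since $w_j$ rises only during passes on the other lane, the gate is respected.

Conversely, given a walk which respects the gates, exchange a volume $\varepsilon$ at every pass, carrying the demand on $a_2$ alone in the last one. This meets the budget. □

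## 3 The time-free formulation

Let $y_a$ be the number of moves on arc $a$, and let $x^p_a$ be the volume of demand $p$ carried on it. The time-free formulation is

$$\mathrm{TF}=\min\ \sum_{a\in A}c_ay_a$$

subject to

$$y(\delta^+(v))=y(\delta^-(v))\qquad\forall v\in V,\tag{1}$$

$$y(\delta^+(S))\ge1\qquad\forall S\subseteq V\setminus\{v_0\}\text{ containing an origin or a destination},\tag{2}$$

$$x^p\text{ is a nonnegative flow of value }q^p\text{ from }s^p\text{ to }t^p\qquad\forall p\in P,\tag{3}$$

$$\sum_{p\in P}x_a^p\le y_a,\quad y_a\in\mathbb Z_+\qquad\forall a\in A.\tag{4}$$

Constraints (2) can be expressed by flows, so the program has polynomial size. Every solution of the SPDPR satisfies (1)–(4), so $\mathrm{TF}\le\mathrm{OPT}$. Note that TF is the integer optimum. Cut, rounded metric and residual capacity inequalities for this program do not change it.

**Theorem 2** *Suppose that the costs are symmetric.*

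*(i) Every instance on $n$ nodes has a solution with one vehicle and cost $O(\sqrt{\log n})\,\mathrm{TF}$.*

*(ii) For every large $n$, there is an instance on $n$ nodes with $\mathrm{OPT}=\Omega(\sqrt{\log n})\,\mathrm{TF}$, whatever the number of vehicles.*

Part (i) follows from a statement which involves no demands. Let $\omega$ be a walk in a metric space, that is, a sequence of moves between points, and let $|\omega|$ be its length. A *journey* from $s$ to $t$ is a subsequence of its moves which forms a walk from $s$ to $t$. Let $d_\omega(s,t)$ be the minimum length of such a journey.

**Theorem 3** *Let $H$ be a connected undirected graph on $n\ge2$ vertices, with positive edge lengths of sum $W$, and let $v_0$ be a vertex. There is a random closed walk $\omega$ from $v_0$ in the metric $d_H$ such that*

$$\mathbb E|\omega|=O(\sqrt{\log n})\,W\qquad\text{and}\qquad \mathbb E\,d_\omega(s,t)=O(\sqrt{\log n})\,d_H(s,t)\quad\text{for all }s,t.$$

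**Proof of Theorem 2(i):** Let $(x,y)$ be optimal for (1)–(4). Let $H$ be the component of the depot in the undirected support of $y$, with lengths $c$. By (2), it contains all origins and destinations. We have $W\le\mathrm{TF}$, and (3) and (4) give $\sum_pq^pd_H(s^p,t^p)\le\mathrm{TF}$.

Draw $\omega$ as in Theorem 3 and send each demand along a shortest journey. If a move receives a load $f>1$, the vehicle performs it $\lceil f\rceil$ times, returning empty in between. Every move is thus replaced by at most $1+2f$ traversals. Since $c\le d_H$, the cost is at most

$$|\omega|+2\sum_p q^p\,d_\omega(s^p,t^p).$$

Its expectation is $O(\sqrt{\log n})\,\mathrm{TF}$.

If reloads at the depot are forbidden, use the stop nearest to the depot in its place, and add a first and a last move. By the triangle inequalities, the cost at most triples. □

Each demand follows a single journey in this proof. If all volumes are at most 1, first-fit packing replaces $1+2f$ by $1+4f$ and splits no demand. So Theorem 2 also holds for unsplit demands.

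## 4 Construction of the walk

### 4.1 Timetables

A *round* is a family of trees, not necessarily disjoint, whose edges are pairs of points of a metric space. A *link* is a tree with one edge. A *timetable* is a sequence of rounds, and its *weight* is the total length of all its trees. A journey in a timetable follows, in each round in turn, a path in at most one tree of that round.

**Proposition 4** *Let $\Gamma$ be a connected graph with $N\ge 2$ vertices and at most $2N$ edges, all of length 1. Let $d$ be its distance and let $k=\lceil\sqrt{\log_2N}\,\rceil$. There is a random timetable with $O(k)$ rounds and weight $O(kN)$, in which the shortest journey from any $s$ to any $t$ has expected length $O(k)\,d(s,t)$.*

**Proof of Theorem 3 from Proposition 4:** Put $\varepsilon=W/n^3$. Replace each edge $e$ of $H$, of length $c_e$, by a path of $\ell_e=\max\{2,\lceil c_e/\varepsilon\rceil\}$ unit edges. The resulting graph $\Gamma$ has $N\le3n^3$ vertices and at most $2N$ edges. For vertices $s,t$ of $H$ we have $\varepsilon d(s,t)\le d_H(s,t)+2W/n^2$.

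Take the timetable of Proposition 4. For each round, walk around a spanning tree of $\Gamma$ from $v_0$. On first meeting a tree of the round, go twice around that tree in depth-first order. The first turn contains every upward path of the tree as a subsequence, and the second contains every downward path. We obtain a closed walk of length $O(kN)$ which contains all journeys of the timetable.

Independently, choose one of the $\ell_e$ unit edges of each $e$ uniformly at random. Map every new vertex on $e$ to the end of $e$ lying on its side of the chosen unit edge. The image of a unit edge has expected $d_H$-length at most $c_e/\ell_e\le\varepsilon$. So the image of the walk has expected length $O(k\varepsilon N)=O(kW)$. It has the required journeys for all pairs with $d_H(s,t)\ge W/n^2$.

For the remaining pairs, append a walk around a spanning tree of $H$, with one return trip from $s$ to $t$ for each such pair. This adds at most $4W$. □

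The rest of this section proves Proposition 4. We may assume $k\ge12$, since for bounded $N$ one spanning tree suffices. We make no attempt to optimize constants.

### 4.2 Nets and crowded points

Put $K=2^k$, so that $N\le K^k$. Let $B(x,\rho)$ be the closed ball of radius $\rho$ around $x$, and let $b(x,\rho)$ be its number of vertices. The *scales* are the numbers $1,2,4,\dots$, up to the first one which is at least $N$. There are at most $k^2+1$ scales, so we can afford an average weight of only $O(N/k)$ per scale.

For each scale $r$, fix a maximal set $Z_r$ of vertices at pairwise distances at least $r$. Let $z_r(x)$ be the point of $Z_r$ nearest to $x$, with ties broken by a fixed order. Then $d(x,z_r(x))<r$. The open balls of radius $r/2$ around the points of $Z_r$ are disjoint, and each has at least $r/2$ vertices. In particular $|Z_r|\le2N/r$.

For $\rho>0$, let $h(\rho)$ be the minimum of $\sum_X(1+\operatorname{diam}X)$ over all partitions of the vertices into sets $X$ of diameter less than $\rho$. The function $h$ is nonincreasing and lies between 0 and $N$. The next lemma shows that it drops wherever a net is crowded.

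**Lemma 5** *Let $\sigma$ be a scale. Consider disjoint subsets of $Z_\sigma$, called blocks, each with $m$ points and diameter at most $6m\sigma$. Call two blocks, possibly equal, close if they contain points at distance at most $17m\sigma$. If $M$ blocks are each close to at least 800 blocks, then*

$$Mm\sigma\le8\,\big(h(\sigma/4)-h(100m\sigma)\big).$$

**Proof:** Among the $M$ blocks, choose a maximal family such that no block is close to two chosen ones. For each chosen block, form a cluster of all blocks close to it. By maximality, each of the $M$ blocks which is still unassigned is close to a member of a cluster, and we add it to one such cluster. The clusters are disjoint and contain all $M$ blocks. The union $Y$ of a cluster has at least $800m$ points and diameter at most $(5\cdot6+4\cdot17)m\sigma=98m\sigma$.

Take a partition attaining $h(\sigma/4)$. For each $z\in Y$, take a shortest path with $\lceil\sigma/4\rceil$ vertices starting at $z$. A set $X$ meets a shortest path in at most $1+\operatorname{diam}X$ vertices. So the sets meeting this path contribute at least $\sigma/4$ to the sum. They lie at distance less than $\sigma/2$ from $z$, so different points of $Z_\sigma$ use different sets.

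Merge all the sets used by the points of $Y$. The merged set has diameter less than $99m\sigma$, and the sum decreases by at least $|Y|\sigma/4-99m\sigma\ge|Y|\sigma/8$. Doing this for every cluster proves the lemma. □

Call $u\in Z_r$ *crowded* if at least 800 points of $Z_r$ lie in $B(u,17r)$. Let $C_r$ be the set of crowded points. Lemma 5 with $m=1$ gives $r|C_r|\le8(h(r/4)-h(128r))$. This sum telescopes over the scales, so

$$\sum_r r\,|C_r|=O(N).\tag{5}$$

An *$r$-pair* is an ordered pair of distinct points of $C_r$ at distance at most $17r$.

### 4.3 Reaching the crowded points

**Lemma 6** *There are four opening rounds and three closing rounds, of total weight $O(kN)$, with the following property. For every scale $r$ and all $s,t$ with $d(s,t)\le r$, one of the following holds.*

*(a) These rounds contain a journey from $s$ to $t$ of length $O(kr)$.*

*(b) For some $r$-pair $(u,v)$, the opening rounds contain a journey from $s$ to $u$ and the closing rounds contain a journey from $v$ to $t$, both of length $O(r)$.*

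**Proof:** Divide the scales greedily into groups of consecutive scales, so that

$$h(\sigma/4)-h(r/4)\le N/k\tag{6}$$

whenever $r$ belongs to the group whose first scale is $\sigma$. There are at most $k+1$ groups.

For each group, let $F_\sigma$ be a shortest-path forest joining every vertex $x$ to $z_\sigma(x)$. Its weight is at most $N$. The roots of two adjacent trees of $F_\sigma$ are at distance less than $2\sigma$. The vertices of any connected graph can be ordered so that consecutive ones are at most three edges apart (Sekanina, 1960). Hence there is a path $L_\sigma$ through $Z_\sigma$ with steps of length at most $6\sigma$. Its weight is at most $12N$. Round 1 consists of all the forests $F_\sigma$, and round 2 of all the paths $L_\sigma$.

Now fix a scale $r$ of the group. Cut $L_\sigma$ into *short pieces* of $r/\sigma$ consecutive points, and into *long pieces* of $k$ consecutive short pieces. The last piece of each kind may be incomplete. Two long pieces are *neighbours* if they contain points at distance at most $3r$. A long piece is *heavy* if it has more than 800 neighbours, and *light* otherwise. We add three kinds of links.

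- In round 4, each light piece is joined to each of its neighbours by a link of length at most $3r$.
- In round 3, the first point $x$ of each short piece of a heavy piece is linked to $z_r(x)$.
- In round 4, each such point $z_r(x)$ which is not crowded is linked to all points of $Z_r$ within distance $17r$.

The closing rounds are rounds 3, 2 and 1, in this order.

There are at most $2N/(kr)+1$ long pieces. So links of the first kind weigh $O(N/k+r)$ at scale $r$, and $O(kN)$ in all. The other links weigh $O(kr)$ per heavy piece. Apply Lemma 5 to the complete long pieces, with $m=kr/\sigma$, and use (6). If $M_r$ is the number of heavy pieces, we get

$$krM_r\le kr+8N/k+8\big(h(r/4)-h(100kr)\big).$$

Summed over all scales, the three terms give $O(kN)$, $O(kN)$ and $O(N\log k)$. The total weight is thus $O(kN)$.

Let $d(s,t)\le r$. The points $z_\sigma(s)$ and $z_\sigma(t)$ are at distance at most $3r$, so their long pieces are equal or neighbours. If the pieces are equal, or if one is light, we travel along $F_\sigma$, $L_\sigma$, at most one link, $L_\sigma$ and $F_\sigma$. This gives (a).

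Otherwise both pieces are heavy. Rounds 1, 2 and 3 lead from $s$, through the first point of its short piece, to a point $u\in Z_r$, with length $O(r)$. Likewise, the closing rounds lead from a point $v\in Z_r$ to $t$. We have $d(u,v)\le r+6r+3r+6r+r=17r$. If $u=v$, or if one of them is not crowded, then (a) holds, using round 4 if needed. Otherwise (b) holds. □

### 4.4 Joining the crowded points

We first recall the random partitions of Călinescu et al. (2005), with an analysis as in Mendel and Naor (2007). A *trial* with parameter $\delta$ on a vertex set $Y$ draws $j$ uniformly from $\{1,\dots,k\}$ and a uniformly random order of all vertices. It joins each $y\in Y$ to the first vertex of $B(y,(j+1)\delta)$. This gives a family of stars of weight at most $(k+1)\delta|Y|$.

**Lemma 7** *If $u,v\in Y$ and $d(u,v)\le\delta$, then $u$ and $v$ are joined to the same vertex with probability at least $\big(b(u,\delta)/b(u,(k+2)\delta)\big)^{2/k}$.*

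**Proof:** The two balls contain $B(u,j\delta)$ and are contained in $B(u,(j+2)\delta)$. Given $j$, the probability is therefore at least $b(u,j\delta)/b(u,(j+2)\delta)$. The mean of these $k$ ratios is at least their geometric mean, and their product telescopes. □

**Lemma 8** *There is a random sequence of $O(k)$ rounds, of weight $O(kN)$, made of independent contributions from the different scales. For each $r$-pair $(u,v)$, the contribution of scale $r$ contains a journey from $u$ to $v$ of length $O(kr)$ with probability at least $3/4$.*

**Proof:** Scale $r$ belongs to *band* $i$ if $K^i\le r<K^{i+1}$. Thus $0\le i\le k$. An $r$-pair $(u,v)$ in band $i$ is called

- *slow* if $b(u,20kr)\le K^{i+11}$;
- *dense* if $b(u,340r)\ge K^{i+4}$;
- *critical* if it is neither slow nor dense.

We build rounds for each type at each scale. All these timetables are superposed, by merging their first rounds, their second rounds, and so on.

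*Slow pairs.* Put $2^{23}$ independent trials on $C_r$, with $\delta=17r$, into one round. We have $b(u,\delta)\ge r\ge K^i$ and $(k+2)\delta\le20kr$. By Lemma 7, each trial joins a slow pair with probability at least $K^{-22/k}=2^{-22}$. So all trials fail with probability at most $e^{-2}<1/4$. By (5), the weight over all scales is $O(kN)$.

*Dense pairs.* Among the points $u\in C_r$ with $b(u,340r)\ge K^{i+4}$, choose a maximal set of *hubs* at pairwise distances greater than $680r$. There are at most $N/K^{i+4}$ hubs. Link each crowded point within distance $700r$ of a hub to its nearest hub. Use these links in a first and a third round. In the second round, put $2K^2$ independent trials on the hubs, with $\delta=1400r$.

Both points of a dense pair are linked to hubs, and these hubs are at distance at most $\delta$. Each trial joins them with probability at least $N^{-2/k}\ge K^{-2}$. Again all trials fail with probability at most $e^{-2}$. By (5), the links weigh $O(N)$ in all. The trials weigh $O(K^2\cdot kr\cdot N/K^{i+4})=O(kN/K)$ per scale, hence $O(N)$ in all.

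*Critical pairs.* Suppose that band $i$ has a critical pair. For each vertex $y$, let $\rho_i(y)$ be the least radius $\rho$ with $b(y,\rho)\ge K^{i+4}$. This function is 1-Lipschitz. A critical pair has $340r<\rho_i(u)\le20kr$. Its *radius* is the power $R$ of two with $10R\le\rho_i(u)<20R$. Thus

$$17r<R\le2kr.$$

Fix a shortest path $\pi(u,v)$ for each critical pair. Let $\Gamma_{r,R}$ be the union of these paths over the critical $r$-pairs of radius $R$, and let $d'$ be the distance in this graph. Every vertex $y$ of $\Gamma_{r,R}$ satisfies

$$9R\le\rho_i(y)<21R.\tag{7}$$

We partition $\Gamma_{r,R}$ by truncated exponential shifts (Miller et al., 2013; Filtser, 2019). The first points of these pairs are called *centres*. Each centre $z$ draws an independent exponential variable $\xi_z$ of rate $\lambda=4k/R$. Each vertex $y$ joins the centre which maximizes $\min\{\xi_z,R\}-d'(y,z)$, with ties broken by a fixed order.

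Some centre is within $d'$-distance $R$ of $y$, so the winner is within $d'$-distance $2R$. The winner also wins every vertex on a shortest path from $y$ to it. Each cluster is therefore spanned by a tree of $\Gamma_{r,R}$ of depth at most $2R$.

Put $J=\lceil1100kr/R\rceil$. Then $J=O(kr/R)$ and $J=O(k)$. We use $2J+1$ rounds. The odd rounds consist of the cluster trees, and the even rounds of all edges of $\Gamma_{r,R}$, taken as links. If at most $J$ edges of $\pi(u,v)$ join different clusters, there is a journey from $u$ to $v$ of length at most $4R(J+1)+J=O(kr)$.

We bound the probability of this event. Only centres within $d'$-distance $3R$ of $u$ can win a vertex of $\pi(u,v)$. Call them *local*. Their open balls of radius $r/2$ in $\Gamma$ are disjoint and lie in $B(u,4R)$, which has fewer than $K^{i+4}$ vertices. So there are at most $2K^4$ local centres. The probability that one of them has $\xi_z>R$ is at most $2K^4e^{-4k}\le1/8$.

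Outside this event, the partition of $\pi(u,v)$ agrees with the one defined by the local centres without truncation. In the latter, an edge $yy'$ joins different clusters only if the two largest values of $\xi_z-d'(y,z)$ differ by at most 2. Condition on the winner and on all the other variables. As the exponential law has no memory, this happens with probability at most $1-e^{-2\lambda}\le2\lambda$. The expected number of such edges on $\pi(u,v)$ is thus at most $136kr/R$. By Markov's inequality, it exceeds $J$ with probability at most $1/8$. So the journey exists with probability at least $3/4$.

*Weight for the critical pairs.* The rounds built on $\Gamma_{r,R}$ weigh $O(kr/R)$ per edge of that graph. Let $E_i$ be the set of edges used in band $i$. By (7), an edge of $E_i$ is used with at most two values of $R$ in this band. For each of them, the sum of $r/R$ over the scales $r\le R$ is at most 2. So the total weight is $O(k)\sum_i|E_i|$, and it remains to prove that

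$$\sum_i|E_i|=O(N).\tag{8}$$

Call a vertex $y$ *$j$-rich* if $b(y,K^{j+2})>K^{j+11}$. A critical pair of band $i$ is not slow, and $(20k+17)r\le K^{i+2}$. Hence all vertices of its path are $i$-rich. Call an edge of $E_i$ *old* if one of its ends is $j$-rich for some $0\le j\le i-2$. An edge can belong to $E_i$ without being old for at most two values of $i$. Such edges contribute at most $4N$ to (8).

To count the old edges, fix a critical $r$-pair $(u,v)$ of band $i$ and an index $j\le i-2$. On $\pi(u,v)$, choose a maximal set of $j$-rich vertices at pairwise distances greater than $2K^{j+2}$. Their balls of radius $K^{j+2}\le r$ are disjoint and lie in $B(u,18r)$. This ball has fewer than $K^{i+4}$ vertices, because the pair is not dense. So at most $K^{i-j-7}$ vertices are chosen.

As $\pi(u,v)$ is a shortest path, it has at most $5K^{j+2}\cdot K^{i-j-7}=5K^{i-5}$ vertices which are $j$-rich. Summing over $j$, it has at most $10kK^{i-5}$ old edges.

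There are at most $2N/K^i$ choices for $u$. For each of them there are at most $2K^4$ choices for $v$, again because $B(u,18r)$ has fewer than $K^{i+4}$ vertices. So each scale contributes at most $40kN/K$ old edges, and all scales together contribute $O(k^3N/K)=O(N)$. This proves (8). □

### 4.5 Proof of Proposition 4

Place the rounds of Lemma 8 between the opening and closing rounds of Lemma 6. The timetable has $O(k)$ rounds and weight $O(kN)$.

Fix $s\ne t$, and let $r_0<2d(s,t)$ be the first scale which is at least $d(s,t)$. Each scale $r\ge r_0$ provides a journey of length $O(kr)$ with probability at least $3/4$, independently of the other scales. The last scale always provides one, since its net is a single point and so has no $r$-pair. The expected length of the shortest journey is therefore at most

$$\sum_{j\ge0}4^{-j}\,O(k\,2^jr_0)=O(k)\,d(s,t).\qquad\square$$

## 5 Lower bounds

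We use the graphs of Lubotzky, Phillips and Sarnak (1988). For every prime $\ell\equiv1\pmod{1604}$, there is a connected 402-regular graph $X$ on $\nu=\ell(\ell^2-1)/2$ vertices, with girth $g\ge\frac23\log_{401}\nu$. All its eigenvalues other than the largest have absolute value at most $2\sqrt{401}<41$.

The adjacency matrix of $X$ is thus $402/\nu$ times the all-ones matrix, plus a matrix of norm less than 41. Call a matrix *small* if it is obtained from the adjacency matrix by keeping at most $\nu/50$ rows and at most $\nu/50$ columns, and setting the other entries to zero. A small matrix has norm at most $402/50+41<50$. For small matrices $A_1,\dots,A_L$ we get

$$\mathbf 1^{\mathsf T}A_1\cdots A_L\mathbf 1\le50^L\nu.\tag{9}$$

**Proof of Theorem 2(ii):** Let $L=\lfloor\sqrt g\rfloor$. Join a depot to one vertex of $X$, and let the costs be the distances. For each oriented path of $L$ edges in $X$, create a demand between its ends, of volume $1/(L\cdot401^{L-1})$. There are $402\cdot401^{L-1}\nu$ demands, of total volume $402\nu/L$.

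Each oriented edge occupies each of the $L$ positions in exactly $401^{L-1}$ paths. So these paths put a load of exactly 1 on it. Using every edge once in each direction gives $\mathrm{TF}\le402\nu+2$.

Take a solution of cost $M$, with any number of vehicles. Expand its moves into a sequence of $M$ oriented edges, and suppose that $M\le\nu L/200$. Cut the sequence into $L$ consecutive windows of at most $\lceil M/L\rceil$ edges. For large $\nu$, each window touches at most $\nu/50$ vertices.

If the path of a demand is a subsequence, the windows of its $L$ edges form a nondecreasing sequence. There are at most $4^L$ such sequences. By (9), each accounts for at most $50^L\nu$ paths. So at most $200^L\nu$ demands, fewer than half of them, have their path as a subsequence.

Consider a portion of any other demand. Erasing the cycles of its journey leaves a path of $X$ which is a subsequence and which differs from the path of the demand. The union of the two paths contains a cycle, so the portion travels at least $g-L$ edges. As each move carries at most one unit, $M\ge(201\nu/L)(g-L)$.

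In all cases,

$$M\ge\nu\,\min\{L/200,\ 201(g-L)/L\}=\Omega(\nu\sqrt{\log\nu}).$$

By the prime number theorem for arithmetic progressions, consecutive admissible values of $\nu$ have bounded ratio. Adding pendant stops without demands gives every large $n$. □

Symmetry cannot be dropped from Theorem 2(i).

**Proposition 9** *With asymmetric costs and one vehicle, there are instances with $n$ arbitrarily large and $\mathrm{OPT}=\Omega(\log n)\,\mathrm{TF}$.*

**Proof:** Let $L=\lfloor(g-1)/2\rfloor$ and $T=L^2$. The stops are the pairs $(v,\tau)$, where $v$ is a vertex of $X$ and $\tau\in\mathbb Z_T$ is a layer. There is a unit arc from $(v,\tau)$ to $(w,\tau+1)$ whenever $v$ and $w$ are adjacent. This digraph is strongly connected, since $X$ is connected and not bipartite. Join a depot to one stop in both directions, and let the costs be the directed distances.

Create the demands of the previous proof, with the new value of $L$, once for each starting layer. Their total volume is $402\nu T/L$. Every arc between stops has load 1, so $\mathrm{TF}\le402\nu T+2$.

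Take a solution of cost $M\le\nu TL/200$. Expand it into unit arcs, delete the visits to the depot, and cut the remaining walk into $L$ windows of nearly equal length. The walk visits the layers cyclically, so each window touches at most $\nu/50$ stops of each layer. For each starting layer, (9) shows as before that fewer than half of the demand paths are subsequences.

Any walk between the ends of a demand has length congruent to $L$ modulo $T$, and only its own path has length $L$. So at least half of the volume travels more than $T$ arcs, and $M\ge201\nu T^2/L=201\nu TL$. This contradicts the choice of $M$. Hence $\mathrm{OPT}>\nu TL/200$, and $L=\Omega(\log n)$. □

## 6 Concluding remarks

We have shown that, without a completion time limit, the SPDPR has no exact compact formulation unless NP = PSPACE. For symmetric costs, the formulation which simply forgets the order of the moves loses a factor $\Theta(\sqrt{\log n})$ in the worst case.

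The upper bound is constructive. The function $h$ serves only to choose the groups in Lemma 6. The weight in that lemma is a sum of computable contributions of the groups, so a best grouping can be found by a shortest path computation. Any feasible solution of (1)–(4) can thus be turned, in randomized polynomial time, into a route of expected cost $O(\sqrt{\log n})$ times larger, with repeated shuttles recorded by their number. This does not by itself improve the known approximation ratios, because (1)–(4) is NP-hard to solve.

Some questions remain open. For asymmetric costs we have only the lower bound of Proposition 9, and we do not know whether the ratio is polylogarithmic. Theorem 1 does not exclude exact formulations of exponential size, nor other compact relaxations with a smaller ratio. Finally, we have not shown that the SPDPR belongs to PSPACE.
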